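# Sampling the Exponential Mechanism by MCMC at Its Own Privacy Level, Without Worst-Case Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential mechanism is $2\eta$-differentially private when its score has sensitivity $\eta$. It is usually implemented by Markov chain Monte Carlo (MCMC). Known proofs that the implementation keeps this guarantee need a convergence bound on *every* dataset, which is generally unavailable for non-convex scores. We remove this requirement. From any Metropolis or Gibbs sampler we build a mechanism that is $((2+\alpha)\eta,\delta)$-private on all datasets. It samples the exponential mechanism on each dataset where the sampler mixes along a temperature ladder. The privacy level does not depend on the dimension, the run length, or the distance from the initialization to the target. For fixed $\alpha>0$ the running time is polynomial in the mixing time, the score range, $1/\eta$ and $1/\delta$. The dependence on $1/\delta$ becomes logarithmic if the privacy level may grow by a logarithmic factor. A query lower bound shows that both costs are essentially unavoidable.

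## 1. Introduction

The exponential mechanism [MT07] releases one sample from a Gibbs distribution whose energy depends on the data. Its privacy proof uses nothing about the energy except its sensitivity. It therefore applies equally to convex regression, neural networks with bounded losses, and combinatorial search.

That proof concerns an exact sample. In practice one runs a Markov chain and stops it. The standard repair charges the total variation error of the chain to the privacy parameter $\delta$ [WFS15, BJRD25].

**The Gap Between Worst-Case Privacy and Typical-Case Mixing.** Differential privacy quantifies over all datasets, so this repair needs a mixing bound for all of them. A chain can mix quickly on the data at hand and exponentially slowly on an adversarial dataset. Applications have therefore relied on convergence heuristics, from private principal component analysis [CSS13] to recent work on redistricting [MHJD26]. Deciding whether a chain has converged is computationally hard in general [BBM11], and a stopping rule based on a diagnostic can itself leak information.

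> **Q1:** *Can MCMC attain the privacy level of the exponential mechanism on every dataset, with mixing needed only for accuracy and only on the dataset being analyzed?*

The exact mechanism has $\delta=0$. It is natural to ask how closely an efficient implementation can approach this.

> **Q2:** *How must the running time of such an implementation grow as $\delta\to0$?*

We answer Q1 affirmatively, and we answer Q2 up to the degree of the polynomial. Our main tool is a convergence diagnostic that can be estimated by simulation and whose *logarithm has low sensitivity*, however slowly the chain mixes. A small value does not certify convergence. It certifies that the chain explores nearly the same region on all neighboring datasets, and this is enough for privacy.

### 1.1. Summary of Results

Let the energy take values in $[0,m]$ and have sensitivity $\eta\le1$. Let $t$ be a public guess for the mixing time. A wrong guess affects only accuracy.

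**Theorem 1.1 (Informal Statement of Private Sampling).** *There is a mechanism that is $(\varepsilon,\delta)$-private on all datasets and approximates the exponential mechanism on every dataset where the tempered chains mix from warm starts in $t$ steps. It can be tuned to give either of the following.*

1. *$\varepsilon=(2+\alpha)\eta$, using $\mathrm{poly}(m,t,1/\eta)\,\delta^{-O(1/\alpha)}$ steps.*
2. *$\varepsilon=O(\eta\log(mt/\delta))$, using $\mathrm{poly}(m,t,1/\eta)\log(1/\delta)$ steps at constant accuracy.*

The precise statements are Theorems 3.1 and 3.2.

**Theorem 1.2 (Informal Statement of Optimality).** *Suppose that a private mechanism evaluates the energy at most $T$ times and is accurate on all rapidly mixing datasets. Then*
$$(1+\varepsilon/\eta)\log T\gtrsim\min\{m,\log(\eta/\delta)\}.$$

The precise statement is Theorem 3.3.

### 1.2. Literature Review

The reduction from privacy to total variation accuracy appears in [WFS15]. A general treatment is given in [BJRD25], under the explicit assumption that the convergence bound is uniform over datasets.

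For convex problems, uniform convergence bounds are available and give efficient private samplers [GT20, GLL22, LMWRB24]. These results rest on log-concavity of the target.

Exact simulation preserves pure privacy. It is achieved with an artificial atom in [SRS21], and with rejection sampling in [AR23]. These methods need a known minorization bound or envelope. For a general energy with range $m$, the generic bounds give running time exponential in $m$.

#### 1.2.1. Review of Existing Privacy Guarantees Before Convergence

One can privatize each transition and compose [HJDH19, YE19]. No mixing is needed, but $\varepsilon$ then grows like the square root of the number of steps.

Bounds that do not grow with time are known for the last iterate of noisy gradient methods on convex losses [CYS21, AT22]. Non-convex versions appear in [AD23, CL25, BJRD25]. They concern specific gradient algorithms and depend on gradient bounds and on the geometry of the domain or regularizer.

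In [MM26], privacy bounds approaching those of the target are proved for the spherical Hellinger–Kantorovich flow. That flow is an evolution of densities, whereas we need an algorithm that makes finitely many queries.

**Borrowed Techniques.** Simulated tempering is due to [MP92], and its regeneration at the prior to [GT95]. Estimating the tempering weights one level at a time follows [GLR18]. Lemma 4.4 is a decomposition argument in the style of [MR02]. The outer structure of our mechanism is propose-test-release [DL09]. Lemma 4.3 is an analogue of the Holley–Stroock bounded perturbation principle [HS87] for a quantity that, unlike the spectral gap, can be estimated efficiently. Its last part bounds a response by entropy dissipation, an idea also used in stochastic thermodynamics [PAE24].

#### 1.2.2. Organization

Section 2 defines the setting and the mechanism. Section 3 states the results. Section 4 proves the upper bounds from three lemmas, whose proofs are in Appendix A. Section 5 lists limitations. Appendix B proves the lower bound.

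## 2. Mathematical Setup

All spaces are standard Borel. The letters $c$ and $C$ denote positive universal constants. Datasets carry a symmetric neighbor relation $S\sim S'$.

**Definition 2.1 (Differential Privacy).** A mechanism with output laws $P_S$ is $(\varepsilon,\delta)$-private if $P_S(E)\le e^\varepsilon P_{S'}(E)+\delta$ for all events $E$ and all $S\sim S'$.

**Definition 2.2 (Exponential Mechanism and Temperature Ladder).** Fix a public probability measure $\nu$ on $\mathcal X$, an integer $m\ge1$, and $\eta\in(0,1]$. Each dataset determines an energy $H_S:\mathcal X\to[0,m]$, and $|H_S-H_{S'}|\le\eta$ pointwise whenever $S\sim S'$. For $0\le i\le m$, set
$$f_{S,i}=e^{-iH_S/m},\qquad Z_{S,i}=\int f_{S,i}\,d\nu,\qquad \pi_{S,i}=f_{S,i}\,\nu/Z_{S,i}.$$
The exponential mechanism is $\pi_S=\pi_{S,m}$. It is $(2\eta,0)$-private.

We can sample from $\nu$, evaluate $H_S$, and simulate Markov kernels $K_{S,i}$ of the following kind.

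**Assumption 1 (Stable Reversible Kernels).** The measure
$$\Phi_{S,i}(dx,dy)=\mathbf 1_{x\ne y}\,f_{S,i}(x)\,\nu(dx)\,K_{S,i}(x,dy)$$
is symmetric, and $\Phi_{S,i}\le e^{3\eta}\Phi_{S',i}$ whenever $S\sim S'$.

*Remark.* Write $f=f_{S,i}$. For Metropolis with a public $\nu$-reversible proposal $Q$, the measure $\Phi_{S,i}$ equals $\min\{f(x),f(y)\}\nu(dx)Q(x,dy)$ off the diagonal. For a random-scan Gibbs sampler, it is a public mixture of the measures $f(x)f(y)\nu(dx)\Pi(x,dy)/(\Pi f)(x)$, where $\Pi$ resamples a block under $\nu$. So both samplers satisfy Assumption 1 for every energy in Definition 2.2.

**Definition 2.3 (Mixing Dataset).** Let $t\ge1$ and $\zeta\ge0$. A dataset $S$ is $(t,\zeta)$-mixing if, for all $1\le i\le m$ and all $g:\mathcal X\to[0,1]$,
$$\operatorname{Var}_{\pi_{S,i}}(g)\le\frac t2\iint(g(x)-g(y))^2\,\pi_{S,i}(dx)K_{S,i}(x,dy)+\zeta.$$

*Remark.* Spectral gaps of at least $1/t$ give this with $\zeta=0$. It also holds with $t=2n$ if each chain reaches total variation distance $\zeta/2$ in $n$ steps from every start with density at most $2$. Indeed, by the spectral theorem, $\operatorname{Var}(g)-\operatorname{Var}(K^ng)$ is at most $2n$ times the Dirichlet form. Starting from the density $1+g-\pi g$ gives $\operatorname{Var}(K^ng)\le\|K^ng-\pi g\|_{L^1(\pi)}\le\zeta$.

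**Definition 2.4 (Tempering Walk and Trials).** Given positive weights $z_0=1,z_1,\dots,z_j$, put $w_i=f_{S,i}/z_i$ and $\Omega_j=\mathcal X\times\{0,\dots,j\}$. From $(x,i)$, the walk chooses one of three moves uniformly.

* Go to $(y,i)$, where $y\sim K_{S,i}(x,\cdot)$.
* Go to $(x,i+1)$ with probability $\min\{1,w_{i+1}(x)/w_i(x)\}$, and otherwise stay. If $i=j$, stay.
* Go to $(x,i-1)$ with probability $\min\{1,w_{i-1}(x)/w_i(x)\}$, and otherwise stay. If $i=0$, *exit*.

A *trial* with rate $\lambda>0$ starts at $(x,0)$ with $x\sim\nu$. At each tick, independently, a bell rings with probability $\lambda/(1+\lambda)$. If it does not ring, the walk makes one move. The trial ends at the exit or at the second ring, whichever comes first.

The trial is *stuck* if it ends at the second ring. It is a *round trip through* $(x,i)$ if the bell rings exactly once, while the walk is at $(x,i)$.

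**Definition 2.5 (The Round-Trip Mechanism).** The parameters are $t\ge1$, $\delta\in(0,1/2]$, $r\in(0,e^{-29}]$ and $b>0$. Set
$$\delta_1=\frac\delta{70},\qquad d_*=e^{-22}r\,\delta_1^{2b},\qquad \lambda=\frac{d_*}{10^5m^3t},\qquad \tau=\frac\eta{20},\qquad J=\left\lceil\frac{\log(4(m+1)/\delta_1)}{\tau^2\lambda d_*}\right\rceil.$$

1. **Calibrate.** For $j=0,\dots,m$, run $J$ trials on $\Omega_j$. Let $3\lambda\widehat D_j$ be the fraction that are stuck. Let $3\lambda\widehat N_j$ be the fraction that are round trips through level $j$. Put
$$\widehat R_j=(\widehat D_j+d_*)/\widehat N_j\in(0,\infty].$$
If $\widehat R_j>r$, stop and output $\bot$. Otherwise set $z_{j+1}=z_j\widehat N_j$.
2. **Test.** Draw $\xi$ from the Laplace distribution with scale $b$. If $e^{\xi}\max_j\widehat R_j>e^{-20}r\,\delta_1^b$, output $\bot$.
3. **Sample.** Run up to $J$ new trials on $\Omega_m$. At the first round trip through a state $(x,m)$, output $x$. If there is none, output $\bot$.

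The mechanism also stops with output $\bot$ after $\lceil20(m+2)J/\lambda\rceil$ ticks in total. Only the output is released. In particular, the weights stay hidden.

## 3. Main Results

Each tick uses at most one draw from $\nu$, one kernel step, and one further evaluation of $H_S$. We measure cost in ticks.

**Theorem 3.1 (Privacy at the Level of the Exact Mechanism).** *Let Assumption 1 hold and let $\alpha\in(0,1]$. Run the round-trip mechanism with $r=e^{-29}\delta_1^2$ and $b=20/\alpha$.*

1. *It is $((2+\alpha)\eta,\delta)$-private.*
2. *It always uses at most $m^7t^2\eta^{-2}\delta^{-C/\alpha}\log(2m)$ ticks.*
3. *If $S$ is $(t,m^{-4}\delta^{C/\alpha})$-mixing, then its output law is within total variation distance $\delta$ of $\pi_S$.*

The second choice of parameters handles superpolynomially small $\delta$.

**Theorem 3.2 (Running Time Logarithmic in $1/\delta$).** *Let Assumption 1 hold and let $\omega\in[\delta,1/2]$. Run the round-trip mechanism with $r=e^{-29}\omega$ and $b=1/\log(1/\delta_1)$.*

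1. *It is $(\varepsilon,\delta)$-private for $\varepsilon=C\eta\log(mt/\delta)$, provided that this $\varepsilon$ is at most $1$.*
2. *It always uses at most $Cm^7t^2\eta^{-2}\omega^{-3}\log(m/\delta)$ ticks.*
3. *If $S$ is $(t,c\,\omega^2m^{-4})$-mixing, then its output law is within total variation distance $\omega$ of $\pi_S$.*

Section 4 proves both theorems. The next result limits what any black-box method can do.

**Theorem 3.3 (Trade-off Between Privacy and Queries).** *Let $m\ge2$ and $1/\eta$ be integers, and let $n=m/\eta$. There are a finite space with uniform prior, a public Metropolis proposal, and a loss $\ell$ with values in $[0,1]$ for which the following holds, with $H_S(x)=\eta\sum_{i=1}^n\ell(x,S_i)$.*

*Suppose that an $(\varepsilon,\delta)$-private mechanism accesses $S$ only through at most $T\ge1$ evaluations of $H_S$. Suppose also that it is within total variation distance $1/10$ of $\pi_S$ on every $(7m^3,0)$-mixing dataset. Then*
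$$\min\{m,\log(\eta/\delta)\}\le C\,(1+\varepsilon/\eta)\log(T+1).$$

The proof is in Appendix B.

*Remark (Necessity of the Two Costs).* Let $\delta\ge\eta e^{-m}$. If $\varepsilon=O(\eta)$, then Theorem 3.3 forces $T+1\ge(\eta/\delta)^{\Omega(1)}$. So the polynomial dependence on $1/\delta$ in Theorem 3.1 is necessary. Likewise, the factor $\log(1/\delta)$ in Theorem 3.2 is necessary up to the logarithm of the running time. For $\delta=0$ and $\varepsilon=O(\eta)$, the number of queries must be exponential in $m$.

**Corollary 3.4 (Private Non-Convex Learning).** *Let $L_S$ be the empirical mean over $n$ records of any loss with values in $[0,1]$, and put $L_S(\bot)=1$. For $\varepsilon\in(0,1]$, take $H_S=\varepsilon nL_S/3$ and any Metropolis or Gibbs sampler as above. There is an $(\varepsilon,\delta)$-private learner that uses $\mathrm{poly}(n,t,1/\varepsilon,1/\delta)$ ticks. On every $(t,n^{-4}\delta^C)$-mixing dataset, its output $X$ satisfies*
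$$\mathbb E\,L_S(X)\le\inf_\rho\left\{\int L_S\,d\rho+\frac{3\,\mathrm{KL}(\rho\|\nu)}{\varepsilon n}\right\}+\delta.$$

*Proof.* Apply Theorem 3.1 with $\eta=\varepsilon/3$, $m=\lceil\eta n\rceil\le n$ and $\alpha=1$. By the Gibbs variational principle, $\pi_S$ attains the infimum. Its KL term is nonnegative. ∎

## 4. Proof of Privacy and Accuracy of the Round-Trip Mechanism

We first describe the tempering walk as an electrical network.

**Definition 4.1 (Networks and Their Defect).** A network on $\Omega$ consists of a finite measure $\mu$, a symmetric measure $\gamma(dx,dy)=\mu(dx)q(x,dy)$, and a measure $\sigma=a\mu$ of total mass $1/3$. We require $q(x,\Omega)+a(x)$ to be bounded. Define
$$Ag(x)=\int(g(x)-g(y))\,q(x,dy)+a(x)g(x).$$
For a fixed $\lambda>0$, set
$$h=(\lambda+A)^{-1}a,\qquad k=1-h,\qquad D=\int h\,k\,d\mu.$$
We call $D$ the *defect*. Two networks are *$\kappa$-close* if they have the same $\sigma$, and $\mu'=e^\phi\mu$ and $\gamma'=e^\psi\gamma$ with $|\phi|,|\psi|\le\kappa$.

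For the walk on $\Omega_j$, the measure $\mu$ equals $\mu_i=w_i\nu$ on level $i$. The measure $\sigma$ equals $\nu/3$ on level $0$. The measure $\gamma$ equals $\Phi_{S,i}/(3z_i)$ inside level $i$. Between $(x,i-1)$ and $(x,i)$ it equals $\frac13\min\{w_{i-1},w_i\}\nu$ in each direction. We write $D_j$ for the defect of this network and put
$$N_j=\int h^2\,d\mu_j.$$

**Lemma 4.2 (Law of a Trial).** *A trial is stuck with probability $3\lambda D_j$. For $E\subseteq\Omega_j$, it is a round trip through a point of $E$ with probability $3\lambda\int_Eh^2\,d\mu$.*

**Lemma 4.3 (Bounded Perturbations of a Network).** *Every network has $0\le h\le1$. Any two $\kappa$-close networks satisfy the following.*

1. *$e^{-3\kappa}D\le D'\le e^{3\kappa}D$.*
2. *$\|h'-h\|_{L^2(\mu)}\le\kappa e^{2\kappa}\sqrt D$.*
3. *If $F=\int_Eh^2\,d\mu>0$ and $F'=\int_Eh'^2\,d\mu'$, then $\log\frac1{\lambda F'}\le e^{7\kappa}\log\frac1{\lambda F}$.*

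**Lemma 4.4 (Fast Return on Mixing Datasets).** *Let $S$ be $(t,\zeta)$-mixing. Suppose that the masses $M_i=\mu_i(\mathcal X)$ lie in $[1/3,2]$ for $0\le i\le j$, and that $w_i\ge w_{i-1}/6$ for $1\le i\le j$. Then the network on $\Omega_j$ satisfies*
$$\int k\,d\mu\le11000\,m^3t\lambda+84\,m^2\sqrt\zeta.$$

Appendix A contains the proofs of these lemmas.

*Proof of Theorems 3.1 and 3.2.* Steps 1 to 5 prove privacy and make no use of mixing. Step 6 proves accuracy and counts ticks.

**(Step 1: Reduction to Accurate Records.)** There are at most $(m+2)J$ trials, so the run ends no later than ring number $2(m+2)J$. The expected number of rings within the tick limit is at least $10(m+2)J$. By the Chernoff bound, the limit interrupts the run with probability at most $e^{-J}\le\delta_1$. We remove the limit at this cost in total variation.

Call the list of estimates made during calibration the *record*. A record is *accurate* if, at every stage reached,
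$$|\widehat N_j-N_j|\le\tau(N_j+d_*),\qquad|\widehat D_j-D_j|\le\tau(D_j+d_*).\tag{4.1}$$
Condition on the earlier stages. By Lemma 4.2 and Bernstein's inequality, each bound in (4.1) fails with probability at most $2e^{-\tau^2\lambda d_*J}$. Hence the record is accurate with probability at least $1-\delta_1$.

Suppose that an accurate run does not stop at stage $j$. Then $d_*\le r\widehat N_j$, so (4.1) gives $\widehat N_j\le1.2N_j$. Therefore
$$D_j+d_*\le\frac{\widehat D_j+d_*}{1-\tau}\le\frac{r\widehat N_j}{1-\tau}\le2rN_j.\tag{4.2}$$
In particular, a completed accurate calibration has $N_m\ge d_*$. The sampling phase then fails with probability at most $e^{-3\lambda d_*J}\le\delta_1$. When it succeeds, its output has law
$$\rho=h^2\mu_m/N_m.$$

To each accurate record we attach an *ideal output law* $O$. If calibration stopped, $O$ is the point mass at $\bot$. Otherwise we run the test and, if it passes, draw exactly from $\rho$. Let $\overline P_S$ be the average of $O$ over the record, conditioned on its accuracy. The true output law $P_S$ satisfies
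$$\|P_S-\overline P_S\|_{\rm TV}\le3\delta_1.\tag{4.3}$$

Now fix neighbors $S\sim S'$ and *any* accurate record for each. Primes refer to $S'$.

**(Step 2: Stability of the Hidden Weights.)** Suppose that the run on $S$ does not stop at stages $0,\dots,j$, and that the run on $S'$ reaches stage $j$. We show by induction on $j$ that
$$|\log(z_i'/z_i)|\le2\eta\quad(i\le j),\qquad|\log(\widehat R_j'/\widehat R_j)|\le20\eta.\tag{4.4}$$
The first bound is trivial for $j=0$. Assume it holds at stage $j$. By Definition 2.2 and Assumption 1, the two networks on $\Omega_j$ are $5\eta$-close. Lemma 4.3(2), (4.2) and $r\le e^{-29}$ give
$$\|h'-h\|_{L^2(\mu)}\le5\eta e^{10}\sqrt{2rN_j}\le e^{12}\eta\sqrt{rN_j}\le\frac\eta{10}\|h\|_{L^2(\mu_j)}.\tag{4.5}$$

Next observe that
$$z_jN_j=\int h(x,j)^2f_{S,j}(x)\,\nu(dx).$$
The old weights enter this quantity only through $h$, which prevents errors from accumulating over the levels. Replacing $h$ by $h'$, and then $f_{S,j}$ by $f_{S',j}$, gives
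$$\left|\log\frac{z_j'N_j'}{z_jN_j}\right|\le2\left|\log\left(1-\frac\eta{10}\right)\right|+\eta\le1.25\eta.$$
It follows that
$$|\log(N_j'/N_j)|\le4\eta.\tag{4.6}$$

By (4.2) and (4.6), both $N_j$ and $N_j'$ are at least $d_*$. So (4.1) shows that, in each run,
$$\left|\log\frac{\widehat N_j}{N_j}\right|\le\frac\eta9,\qquad\left|\log\frac{\widehat D_j+d_*}{D_j+d_*}\right|\le\frac\eta9.$$
Lemma 4.3(1) shows that $D_j+d_*$ and $D_j'+d_*$ are within a factor $e^{15\eta}$ of each other. Hence
$$|\log(\widehat R_j'/\widehat R_j)|\le15\eta+4\eta+4\eta/9\le20\eta.$$
If both runs continue, then $|\log(z'_{j+1}/z_{j+1})|\le1.25\eta+2\eta/9\le2\eta$. This completes the induction.

**(Step 3: Privacy of the Test.)** If both calibrations stop, then $O=O'$.

Suppose that exactly one stops, say the run on $S'$ at stage $j$. Then (4.4) gives $\widehat R_j>e^{-20}r$. The run on $S$ passes the test only if $\xi<-b\log(1/\delta_1)$, which has probability $\delta_1/2$. Thus $\|O-O'\|_{\rm TV}\le\delta_1/2$.

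Suppose finally that neither stops. By (4.4), the two values of $\log\max_j\widehat R_j$ differ by at most $20\eta$. The probabilities of passing, and also those of failing, are therefore within a factor $e^{\varepsilon_1}$, where
$$\varepsilon_1=20\eta/b.$$

**(Step 4: Privacy of the Sample.)** Assume that neither calibration stops. We prove that, for all $E\subseteq\mathcal X$,
$$\rho(E)\le e^{\varepsilon_2}\rho'(E)+\delta_1.\tag{4.7}$$

*Parameters of Theorem 3.1.* Let $\tilde\rho$ be the probability measure proportional to $h'^2\mu_m$. It differs from $\rho'$ only in having the factor $e^{-H_S}$ in place of $e^{-H_{S'}}$. Hence $\tilde\rho\le e^{2\eta}\rho'$. With norms taken in $L^2(\mu_m)$, Cauchy–Schwarz and (4.5) give
$$\|\rho-\tilde\rho\|_{\rm TV}\le\left\|\frac h{\|h\|}-\frac{h'}{\|h'\|}\right\|\le\frac{2\|h-h'\|}{\|h\|}\le2e^{12}\sqrt r\le\delta_1.$$
So (4.7) holds with $\varepsilon_2=2\eta$.

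*Parameters of Theorem 3.2.* We may assume $\rho(E)\ge\delta_1$. Apply Lemma 4.3(3) to $E\times\{m\}$. Here $F=\rho(E)N_m\ge\delta_1d_*$ and $F'=\rho'(E)N_m'$. We obtain
$$\log\frac F{F'}\le(e^{35\eta}-1)\log\frac1{\lambda\delta_1d_*}.$$
Together with (4.6), this proves (4.7) with
$$\varepsilon_2=4\eta+(e^{35\eta}-1)\log\frac1{\lambda\delta_1d_*}.$$
Since $d_*=e^{-53}\omega$ and $\omega\ge\delta$, we have $\varepsilon_2=O(\eta\log(mt/\delta))$.

**(Step 5: Combining the Bounds.)** Put $\varepsilon=\varepsilon_1+\varepsilon_2$. Steps 3 and 4 give $O(E)\le e^\varepsilon O'(E)+\delta_1$ for every event and every pair of accurate records. Averaging over the records and using (4.3),
$$P_S(E)\le e^\varepsilon P_{S'}(E)+(4+3e^\varepsilon)\delta_1.$$
In Theorem 3.1, $\varepsilon=(2+\alpha)\eta\le3$. In Theorem 3.2, $\varepsilon\le C\eta\log(mt/\delta)\le1$. In both cases $(4+3e^\varepsilon)\delta_1\le\delta$. This proves part 1 of both theorems.

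**(Step 6: Accuracy and Cost.)** Let $S$ be $(t,\zeta)$-mixing with $\zeta\le d_*^2/(10^4m^4)$. The hypothesis of part 3 of either theorem implies this. Fix an accurate record. We show by induction that the hypotheses of Lemma 4.4 hold at every stage and that calibration never stops. At stage $0$ the hypotheses hold because $M_0=1$.

Assume they hold at stage $j$. Lemma 4.4 and the choice of $\lambda$ give $\int k\,d\mu\le d_*$. Hence
$$D_j\le d_*,\qquad M_j-2d_*\le N_j\le M_j.$$
By (4.1), $\widehat N_j\in[0.9M_j,1.1M_j]\subseteq[0.3,2.2]$. Also
$$\widehat R_j\le7d_*\le e^{-20}r\,\delta_1^{2b}<r,$$
so the run continues. If $j<m$, then $e^{-1}\le f_{S,j+1}/f_{S,j}\le1$ gives
$$M_{j+1}=\frac{Z_{S,j+1}}{Z_{S,j}}\cdot\frac{M_j}{\widehat N_j}\in\left[\frac13,2\right],\qquad\frac{w_{j+1}}{w_j}\ge\frac1{2.2e}\ge\frac16.$$
This completes the induction.

The test now fails only if $\xi>b\log(1/\delta_1)$, which has probability $\delta_1/2$. Since $N_m\le M_m$, we have $\rho\ge h(\cdot,m)^2\pi_S$. Therefore
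$$\|\rho-\pi_S\|_{\rm TV}\le2\int k(\cdot,m)\,d\pi_S\le6d_*.$$
With (4.3), the total error is at most $4\delta_1+6d_*$. This is at most $\delta$ in Theorem 3.1 and at most $\omega$ in Theorem 3.2.

Finally, the tick limit is $O(m^7t^2\eta^{-2}d_*^{-3}\log(m/\delta))$. Substituting the two values of $d_*$ proves part 2 of both theorems. ∎

## 5. Conclusion

Worst-case mixing is not needed to implement the exponential mechanism privately. Mixing on the actual dataset gives accuracy, and the privacy level $(2+\alpha)\eta$ holds regardless.

The results have four limitations.

* Accuracy requires mixing at every level of the ladder. On other datasets the mechanism may output $\bot$, or it may miss a mode that the walk never finds.
* The exponents and constants are far too large for practical use.
* Theorems 3.2 and 3.3 leave a gap of a factor logarithmic in the running time.
* Theorem 3.3 assumes a worst-case bound on the number of queries. We do not know whether pure $O(\eta)$-privacy is possible in polynomial *expected* time.

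## Appendix A. Proofs of the Intermediate Lemmas

Inner products and norms are those of $L^2(\mu)$. Write $\partial g(x,y)=g(y)-g(x)$. The operator $A$ is bounded, self-adjoint and nonnegative, with form
$$\mathcal E(f,g)=\langle f,Ag\rangle=\frac12\iint\partial f\,\partial g\,d\gamma+\int fg\,d\sigma.$$
We abbreviate $\mathcal E(g)=\mathcal E(g,g)$.

Let $\bar q$ be an upper bound on $q(x,\Omega)+a(x)$. Then $P=I-A/\bar q$ is sub-Markov, and
$$G:=\lambda(\lambda+A)^{-1}=\lambda\sum_{n\ge0}\frac{\bar q^{\,n}P^n}{(\lambda+\bar q)^{n+1}}.$$
So $G$ preserves positivity and $G1\le1$. It is self-adjoint with spectrum in $[0,1]$, and $AG=\lambda(I-G)$. Since $A1=a$, we get
$$k=G1,\qquad h=(I-G)1,\qquad D=\langle1,G(I-G)1\rangle,\qquad\mathcal E(Gg)=\lambda\langle g,G(I-G)g\rangle.\tag{A.1}$$
In particular, $0\le h\le1$ and $\mathcal E(k)=\lambda D$.

### A.1. Proof of Lemma 4.2

For the tempering walk we may take $\bar q=1$, and then $P$ is its transition kernel. The probability of exiting before the next ring is
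$$\sum_{n\ge0}(1+\lambda)^{-n-1}P^na=h.$$
A trial starts from $3\sigma=3a\mu$. By reversibility, the location of a first ring that precedes the exit has sub-probability law
$$\sum_{n\ge0}\frac{\lambda}{(1+\lambda)^{n+1}}\,3(P^na)\,\mu=3\lambda h\,\mu.$$
From that location, the walk exits before the second ring with probability $h$. It is stuck with probability $k$. ∎

### A.2. Proof of Lemma 4.3

**(Step 1: The Response Identity.)** Interpolate by $\mu_\theta=e^{\theta\phi}\mu$ and $\gamma_\theta=e^{\theta\psi}\gamma$ for $\theta\in[0,1]$, keeping $\sigma$ fixed. The operator $A_\theta$ on $L^\infty(\mu)$ is smooth in $\theta$, and so is $h_\theta$. Dots denote derivatives in $\theta$. Unless indicated, all objects below are taken at the current $\theta$.

Put $\mathcal E_\psi(f,g)=\frac12\iint\psi\,\partial f\,\partial g\,d\gamma$. Then $|\mathcal E_\psi(f,g)|\le\kappa\sqrt{\mathcal E(f)\mathcal E(g)}$.

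The equation $Ak=\lambda h$ says that $\mathcal E(k,f)=\lambda\langle h,f\rangle$ for all bounded $f$. Differentiate with $f$ fixed, and use $\dot k=-\dot h$:
$$\langle\dot h,(\lambda+A)f\rangle=\mathcal E_\psi(k,f)-\lambda\langle\phi h,f\rangle.$$
Taking $f=Gg/\lambda$ gives, for every bounded $g$,
$$\langle\dot h,g\rangle=\lambda^{-1}\mathcal E_\psi(k,Gg)-\langle\phi h,Gg\rangle.\tag{A.2}$$

**(Step 2: The Defect.)** We have $\dot D=\int\phi hk\,d\mu+\langle\dot h,g\rangle$, where $g=1-2h=(2G-I)1$. The first term is at most $\kappa D$ in absolute value. By (A.1),
$$\mathcal E(Gg)=\lambda\langle1,G(I-G)(2G-I)^21\rangle\le\lambda D.$$
So the first term of (A.2) is at most $\kappa D$ in absolute value.

Since $0\le Gh\le G1=k$, we have $|Gg|=|k-2Gh|\le k$. So the second term of (A.2) is at most $\kappa\langle h,k\rangle=\kappa D$ in absolute value. Thus $|\dot D|\le3\kappa D$, and Grönwall's inequality proves part 1.

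**(Step 3: The Return Probability.)** The spectrum of $G(I-G)$ lies in $[0,1/4]$. By (A.1),
$$\mathcal E(Gg)\le\lambda\|g\|^2/4,\qquad\|Gh\|^2=\|G(I-G)1\|^2\le D/4.$$
Positivity gives $|G(\phi h)|\le\kappa Gh$. So each term of (A.2) is at most $\kappa\sqrt D\,\|g\|/2$ in absolute value. Hence $\|\dot h_\theta\|_{L^2(\mu_\theta)}\le\kappa\sqrt{D_\theta}$.

Now $\mu_0\le e^\kappa\mu_\theta$ and $D_\theta\le e^{3\kappa}D_0$. Therefore $\|\dot h_\theta\|_{L^2(\mu_0)}\le\kappa e^{2\kappa}\sqrt{D_0}$. Integrating in $\theta$ proves part 2.

**(Step 4: Small Events.)** Let $F=\int_Eh^2\,d\mu>0$, and put
$$\Lambda=\log\frac1{\lambda F},\qquad u=G(\mathbf 1_Eh)\in[0,1].$$
Then $Ah=a-\lambda h$ and $Au=\lambda\mathbf 1_Eh-\lambda u$. Since $Ga=\lambda h$, self-adjointness gives
$$\int u\,d\sigma=\lambda F,\qquad\lambda\int h\,d\mu=\int k\,d\sigma\le\frac13.\tag{A.3}$$
In particular, $\Lambda\ge\log3>1$.

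Let $B(s,s')=s\log(s/s')-s+s'$, with $B(0,0)=0$. Taylor's theorem gives $B(s,s')\ge(s-s')^2/(2\max\{s,s'\})$. For $f\in\{h,u\}$, define
$$\Gamma(f)(x)=\int B(f(y),f(x))\,q(x,dy).$$
Expanding the integrand gives
$$\Gamma(f)=(1+\log f)Af-A(f\log f)-af.\tag{A.4}$$
The logarithms cause no integrability problem. Both $(\lambda+A)f(x)$ and $\int f(y)\,q(x,dy)$ are nonnegative, and their sum is at most $(\lambda+\bar q)f(x)$. So every term containing $\log f$ is bounded by a constant times $f|\log f|$, and it is read as zero where $f=0$.

Set $\mathcal I_h=\langle u,\Gamma(h)\rangle$ and $\mathcal I_u=\langle h,\Gamma(u)\rangle$. Symmetrizing in $x$ and $y$,
$$\mathcal I_h\ge\frac14\iint\frac{u(x)+u(y)}{\max\{h(x),h(y)\}}(\partial h)^2\,d\gamma,$$
and the same holds with $h$ and $u$ exchanged. Cauchy–Schwarz then yields
$$\frac12\iint|\partial h|\,|\partial u|\,d\gamma\le2\sqrt{\mathcal I_h\mathcal I_u}.\tag{A.5}$$

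By (A.4), self-adjointness and the equations for $h$ and $u$,
$$\mathcal I_h=\int u\,(1+\log h-h)\,d\sigma-\lambda\langle h,u\rangle+\lambda\int_Eh^2\log\frac1h\,d\mu.$$
The first integral is nonpositive. By Jensen's inequality and (A.3), the last integral is at most $F\log(F^{-1}\int_Eh\,d\mu)\le F\Lambda$. Thus
$$\mathcal I_h+\lambda\langle h,u\rangle\le\lambda F\Lambda.\tag{A.6}$$
In the same way,
$$\mathcal I_u=\lambda\int_Eh^2(1+\log u)\,d\mu-\lambda\langle h,u\rangle-\int hu\,d\sigma+\int u\log\frac1u\,d\sigma.$$
Using $u\le1$, Jensen's inequality and (A.3),
$$\mathcal I_u\le\lambda F+\lambda F\log\frac1{3\lambda F}\le\lambda F\Lambda.\tag{A.7}$$

Apply (A.2) with $g=\mathbf 1_Eh$, and note that $\partial k=-\partial h$. By (A.5)–(A.7), $|\langle\dot h,\mathbf 1_Eh\rangle|\le3\kappa F\Lambda$. Consequently
$$|\dot F|\le\kappa F+6\kappa F\Lambda\le7\kappa F\Lambda.$$
This says that $|\dot\Lambda|\le7\kappa\Lambda$ as long as $F>0$. Grönwall's inequality keeps $\Lambda$ finite on $[0,1]$ and proves part 3. ∎

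### A.3. Proof of Lemma 4.4

Write $k_i=k(\cdot,i)$ and $o_i=\min\{w_{i-1},w_i\}\nu$. Set
$$\bar k_i=\int k_i\,d\pi_{S,i},\qquad V_i=\int(k_i-\bar k_i)^2\,d\mu_i,\qquad Y_i=\int(k_i-k_{i-1})^2\,do_i.$$

The exit part of $\mathcal E(k)$ is $(\bar k_0^2+V_0)/3$. The part between levels $i-1$ and $i$ is $Y_i/3$. For $i\ge1$, Definition 2.3 bounds $V_i$ by $2\zeta$ plus $3t$ times the part inside level $i$. Therefore
$$\bar k_0^2+\sum_{i=0}^jV_i+\sum_{i=1}^jY_i\le W:=3t\,\mathcal E(k)+2m\zeta.$$

We have $o_i\le\mu_i$, $o_i\le\mu_{i-1}$ and $o_i(\mathcal X)\ge1/18$. Write $\bar k_i-\bar k_{i-1}$ as the sum of $\bar k_i-k_i$, $k_i-k_{i-1}$ and $k_{i-1}-\bar k_{i-1}$. Squaring and integrating against $o_i$ gives
$$(\bar k_i-\bar k_{i-1})^2\le54\,(V_i+Y_i+V_{i-1}).$$
Hence $\bar k_0^2+\sum_i(\bar k_i-\bar k_{i-1})^2\le108W$. By Cauchy–Schwarz, $\bar k_i^2\le108(m+1)W$ for all $i$.

Put $s=\int k\,d\mu=\sum_iM_i\bar k_i$. Since $\mathcal E(k)=\lambda D\le\lambda s$,
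$$s^2\le432(m+1)^3W\le3456\,m^3(3t\lambda s+2m\zeta).$$
Solving this quadratic inequality gives $s\le10368\,m^3t\lambda+\sqrt{6912}\,m^2\sqrt\zeta$. ∎

## Appendix B. Proof of the Trade-off Between Privacy and Queries

*Proof of Theorem 3.3.* We construct a rapidly mixing energy that slopes toward a hidden point. Changing few records turns the slope into a staircase on which that point is hard to find.

**(Step 1: The Instance.)** Let $p=\lfloor m/2\rfloor$ and $\mathcal X=\{0,1\}^p$. The proposal $Q$ picks $i\in\{0,\dots,p-1\}$ uniformly, keeps the first $i$ bits, and redraws the rest uniformly. A record is any function $z:\mathcal X\to[0,1]$, and $\ell(x,z)=z(x)$. Neighboring datasets differ in one record.

Fix $x^*\in\mathcal X$. Let $v(x)$ be the length of the longest common prefix of $x$ and $x^*$. Let $S$ consist of $p/\eta$ copies of the record $1-v/p$, with all other records zero. Then $H_S=p-v$, and
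$$\pi_S(x^*)\ge\Big(1+\frac12\sum_{i\ge1}(2/e)^i\Big)^{-1}=\frac{e-2}{e-1}>0.4.$$

**(Step 2: The Instance Mixes.)** Each level of the ladder has the form $\pi\propto e^{sv}$ with $s\in[0,1]$. Let $K$ be its Metropolis kernel and $\mathcal E_K$ the Dirichlet form. Put $B_l=\{v=l\}$ for $l\le p$, and $U_l=B_l\cup B_{l+1}$ for $l<p$.

For distinct $x,y\in U_l$, we have $Q(x,y)\ge2^{l-p}/p\ge1/(2p|U_l|)$. Also, $\pi$ varies by a factor of at most $e$ on $U_l$. Hence
$$\pi(x)K(x,y)\ge\frac{\pi(x)\pi(y)}{2ep\,\pi(U_l)}.$$
For a function $g$, let $W_l=\pi(U_l)\operatorname{Var}_\pi(g\mid U_l)$. Each pair of points lies in at most two of the sets $U_l$. So
$$W:=\sum_lW_l\le4ep\,\mathcal E_K(g).$$

Let $\bar g_l$ be the mean of $g$ on $B_l$. The law of total variance gives
$$W_l\ge\pi(B_l)\operatorname{Var}_\pi(g\mid B_l)+\tfrac12\min\{\pi(B_l),\pi(B_{l+1})\}(\bar g_l-\bar g_{l+1})^2.$$
The masses $\pi(B_l)$ form a geometric sequence, except for an extra factor $2$ at $l=p$. So there is an endpoint $l_0\in\{0,p\}$ such that $\pi(B_i)\ge\pi(B_l)/2$ whenever $i$ lies between $l$ and $l_0$. Cauchy–Schwarz gives $\pi(B_l)(\bar g_l-\bar g_{l_0})^2\le4pW$. Since $B_p$ is a single point, summing over $l$ yields
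$$\operatorname{Var}_\pi(g)\le(1+4p^2)W\le20e\,p^3\,\mathcal E_K(g)\le7m^3\,\mathcal E_K(g).$$
Thus $S$ is $(7m^3,0)$-mixing. The mechanism must therefore output $x^*$ on $S$ with probability at least $0.3$.

**(Step 3: A Nearby Hard Instance.)** Let $u=\lceil2\log_2(T+1)\rceil$. If $u>p$, then $m\le2u$ and the theorem holds. So assume $u\le p$.

Form $S^\circ$ by replacing $u/\eta$ of the zero records of $S$ with the record $(v\bmod u)/u$. Then
$$H_{S^\circ}=p-u\lfloor v/u\rfloor.$$
Split the first $uL$ bits into $L=\lfloor p/u\rfloor$ blocks of length $u$. A query to $H_{S^\circ}$ reveals only how many leading blocks agree with $x^*$.

Let $x^*$ be uniform. Fix the randomness of the mechanism, and count its output as one more query. Suppose that some query matches all $L$ blocks. Let $t_i\le T+1$ be the index of the first query that matches the first $i$ blocks.

The list $(t_1,\dots,t_L)$ determines these $L$ blocks, because it lets us replay the run. At query $t_i$ we read block $i$ from the query itself. Each answer can be computed from the blocks read so far, since no query matches the first $i$ blocks before time $t_i$. There are at most $(T+1)^L$ lists. So the mechanism outputs $x^*$ on $S^\circ$ with average probability at most
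$$\big((T+1)2^{-u}\big)^L\le2^{-uL/2}\le2^{-(p-u)/2}.$$

**(Step 4: Group Privacy.)** The datasets $S$ and $S^\circ$ differ in at most $u/\eta$ records. Applying Definition 2.1 that many times and averaging over $x^*$ gives
$$0.3\le e^{u\varepsilon/\eta}\left(2^{-(p-u)/2}+\frac{u\delta}\eta\right).$$
One of the two terms in parentheses is at least $0.15\,e^{-u\varepsilon/\eta}$. Hence either
$$p\le u+3(u\varepsilon/\eta+2)\qquad\text{or}\qquad\log(\eta/\delta)\le u\varepsilon/\eta+\log u+2.$$
Since $m\le2p+1$ and $2\le u\le C\log(T+1)$, either inequality proves the theorem. ∎
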